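# Multi-turn $f$-Divergence Regularized RLHF: Minimax Regret and a Threshold at $z\log\log z$

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning from human feedback (RLHF) with an $f$-divergence regularizer has logarithmic regret when the model answers in a single turn. We determine what happens when it acts for many turns in an unknown stochastic environment and the divergence is taken between laws of whole trajectories. We give an optimistic algorithm that plans with the running likelihood ratio, and we prove matching lower bounds. For model classes of fixed size and unrestricted horizon, the minimax regret is bounded in the number of rounds $T$ if and only if $f-c\,z\log z$ is convex for some $c>0$. It has order $\sqrt T$ if and only if $f$ grows linearly. This covers forward KL and Jensen–Shannon at every regularization strength. For regular $f$ and inverse regularization strength $\eta$, the minimax regret is
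$$T^{\frac{\eta\kappa}{1+2\eta\kappa}+o(1)},\qquad \kappa=\lim_{z\to\infty}\frac{z\log\log z}{f(z)}.$$
The upper bounds rest on a law of total variance and an exponential moment bound whose constants do not depend on $f$, $\eta$ or the horizon.

## 1 Introduction

RLHF trains a language model to increase a learned reward while a divergence penalty keeps it near a reference model. The usual penalty is reverse KL, whose curvature lowers online regret from $\sqrt T$ to logarithmic order (H. Zhao et al., 2025). Other divergences have been proposed to preserve diversity or limit over-optimization (C. Wang et al., 2023; Huang et al., 2025). Wu et al. (2026) extended the logarithmic bound to general $f$-divergences in the single-turn model. In their theorem, $f$ affects only a multiplicative constant. They asked whether this constant is necessary and whether the theory extends to multi-turn interaction.

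We answer both questions for the divergence between trajectory laws. This is the direct extension of their objective, since it is unchanged when a response is cut into several steps. Reverse KL gives an ordinary Bellman equation. For every other $f$, the optimal policy in general has to remember the past. Moreover, random replies from the environment can drive its likelihood ratio arbitrarily far from one, however strong the regularization is. As a result, $f$ determines the rate itself. Our contributions are as follows.

- **Two inequalities for every $f$.** The optimal policy needs one number of memory, its likelihood ratio so far. Its marginal values have total variance at most $1$. Its final ratio $Z$ satisfies $\mathbb E e^{\lambda f'(Z)/\eta}\le 1/(1-\lambda)$ for $0<\lambda<1$ (Theorem 2.3).

- **An algorithm without horizon factors.** Optimism on marginal values learns unknown rewards and transitions from preferences and rollouts. Whenever $\inf_z zf''(z)>0$, its regret bound has the same form as the single-turn bound (Theorem 3.3). This includes $\chi^2$-mixed KL and the Jeffreys divergence.

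- **The minimax regret.** The same algorithm attains the optimal dependence on $f$ and $\eta$ in the bounded regime, and the optimal exponent of $T$ for every regular $f$ (Theorem 4.2). The exponent passes from $0$ to $1/2$ at growth $z\log\log z$, where it varies continuously with $\eta$.

## 2 Multi-turn $f$-divergence Regularized RLHF

An environment has finite state layers $\mathcal S_1,\dots,\mathcal S_{H+1}$ and a finite action set. A prompt $x=s_1$ is drawn from $\rho$. At turn $k$ the model takes an action $a_k$, and the environment draws $s_{k+1}\sim P^*(\cdot|s_k,a_k)$. The reward is $r^*(s_{H+1})\in[0,1]$. A state may be the whole transcript, so arbitrary trajectory rewards are covered. Policies may depend on the history. The reference policy $\pi_0(a|s)$ is known and positive.

### 2.1 Learning Objective

The likelihood ratio of a policy $\pi$ is $Z^\pi=\prod_{k\le H}\pi(a_k|s_1,a_1,\dots,s_k)/\pi_0(a_k|s_k)$. Define
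$$J_f(\pi)=\mathbb E_\pi r^*(s_{H+1})-\eta^{-1}\mathbb E_{\pi_0}f(Z^\pi),\qquad \mathrm{SubOpt}(\pi)=\max_{\pi'}J_f(\pi')-J_f(\pi).$$

**Assumption 2.1.** The function $f$ is $C^2$ on $(0,\infty)$, with $f''>0$ and $f'(0+)=-\infty$. We normalize $f(1)=f'(1)=0$ and set $f(0)=f(0+)$.

This assumption is in force throughout. It covers all the divergences to which Wu et al. apply their bounds. The normalization is free, because adding a multiple of $z-1$ to $f$ leaves $J_f$ unchanged.

In round $t$ the learner chooses two policies $\pi_t^1,\pi_t^2$. They are rolled out independently from one fresh prompt and end in states $s^1_t,s^2_t$. The learner sees both trajectories and a Bradley–Terry label, which equals $1$ with probability $\sigma(r^*(s_t^1)-r^*(s_t^2))$, where $\sigma$ is the sigmoid. Both rollouts are charged:
$$\mathrm{Regret}_f(T)=\sum_{t\le T}\big[\mathrm{SubOpt}(\pi_t^1)+\mathrm{SubOpt}(\pi_t^2)\big].$$

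### 2.2 Optimal Policy

Write $\ell(z)=f'(z)/\eta$. The following *planner* takes a final reward $g$ with values in $[0,1]$ and a finite nonempty set $\mathcal Q(s,a)$ of next-state laws for each $(s,a)$. On final states, put $v(s,z)=g(s)$ for all $z>0$. Going backward, put
$$u(s,a,z)=\max_{Q\in\mathcal Q(s,a)}\sum_{s'}Q(s')\,v(s',z),$$
and let $v(s,z)$ and the positive numbers $(z_a)_a$ solve
$$u(s,a,z_a)-\ell(z_a)=v(s,z)-\ell(z)\ \text{ for all }a,\qquad \sum_a\pi_0(a|s)z_a=z. \tag{1}$$

The planned policy starts with $z_1=1$. At $(s_k,z_k)$ it solves (1), plays $a$ with probability $\pi_0(a|s_k)z_a/z_k$, and sets $z_{k+1}=z_{a_k}$. Its likelihood ratio is $Z=z_{H+1}$. One can read $v-\ell$ as the marginal value of sending more probability to a state. Equation (1) equalizes this value across actions.

**Proposition 2.2.** The planner is well defined. With $g=r^*$ and $\mathcal Q(s,a)=\{P^*(\cdot|s,a)\}$, it returns an optimal policy $\pi^*$, which is unique on reachable histories. Every environment has a Markov optimal policy if and only if $zf''(z)$ is constant, that is, the regularizer is a multiple of reverse KL.

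**Theorem 2.3.** For every $f$, $\eta$, environment and $\lambda\in(0,1)$,
$$\mathbb E_{\pi^*}\sum_{k\le H}\mathrm{Var}_{s'\sim P^*(\cdot|s_k,a_k)}\big[v(s',z_{k+1})\big]\le1,\qquad \mathbb E_{\pi^*}e^{\lambda\ell(Z)}\le\frac1{1-\lambda}.$$

The last expression is the moment generating function of a standard exponential variable. Lemma D.2 shows that no uniform bound exists for $\lambda>1$.

**Proof sketch.** Put $m=\ell(z)-v$. An action moves $1/z$ as a martingale and fixes $m$. A transition moves $m$ as a martingale and fixes $z$. The pair stays in the band $\ell(z)-1\le m\le\ell(z)$. We construct functions on this band that are convex in $1/z$, have a prescribed second derivative in $m$, and obey bounds independent of $\ell$. The full proof is in Appendix B. ∎

**Other notations.** We write $\lesssim$ for inequality up to an absolute constant. Let $B_f(w,z)=f(w)-f(z)-f'(z)(w-z)$. For kernels $F,F'$ and an input $\xi$, the squared Hellinger distance is $\mathsf d^2_{F,F'}(\xi)=\sum_o(\sqrt{F(o|\xi)}-\sqrt{F'(o|\xi)})^2\le2$.

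## 3 Optimism on Marginal Values

**Assumption 3.1.** The learner knows finite classes $\mathcal R\ni r^*$ and $\mathcal P\ni P^*$ of $[0,1]$-valued rewards and transition kernels.

We view each $r\in\mathcal R$ as a kernel from pairs of final states to labels.

### 3.1 Algorithm Design

A policy planned in a wrong model may keep paying the penalty for many turns. To prevent this, our policy tosses a private coin after each action. With a probability $p(s,a)$ that reflects its uncertainty, it *hands over* to $\pi_0$ for the rest of the episode.

Formally, states carry a flag, which is initially down. The kernel $P^p$ moves the state according to $P$ and independently raises the flag with probability $p(s,a)$. A raised flag stays raised. The planner gives flagged final states reward $1$. At flagged states, (1) then yields $v=1$ and $z_a=z$, so the policy plays $\pi_0$.

**Algorithm 1.** Set $\beta=2\log(3|\mathcal R||\mathcal P|/\delta)$, and let $\hat\mu_0(\cdot|x)$ be any law on final states. For $t=1,\dots,T$:

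1. Let $\mathcal R_t$ and $\mathcal P_t$ contain the models whose log-likelihood is within $\beta$ of the maximum. Use past labels for $\mathcal R_t$ and the transitions of past first rollouts for $\mathcal P_t$.
2. Set $p_t(s,a)=\frac12\max_{P,P'\in\mathcal P_t}\mathsf d^2_{P,P'}(s,a)$.
3. Set $g_t(x,s)=\bar r_t(x,s)-\min_{s''}\bar r_t(x,s'')$, where
$$\bar r_t(x,s)=\mathbb E_{s'\sim\hat\mu_{t-1}(\cdot|x)}\max_{r\in\mathcal R_t}[r(s)-r(s')].$$
4. On prompt $x$, let $\pi_t$ be planned with $\mathcal Q=\{P^{p_t}:P\in\mathcal P_t\}$ and with reward $g_t(x,\cdot)$ on unflagged final states.
5. Roll out $\pi^1_t=\pi_t$ and $\pi^2_t=\pi_{t-1}$, and observe the label.
6. Let $\hat\mu_t(\cdot|x)$ be the law of the final state of $\pi_t$, without its flag, in any one model from $\mathcal P_t$.

Since $\bar r_t(x,s)-\bar r_t(x,s'')\le\max_r[r(s)-r(s'')]\le1$, the reward $g_t$ lies in $[0,1]$.

### 3.2 Theoretical Analysis

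**Definition 3.2 (Cumulative width).** For a class $\mathcal F$ of kernels, let
$$\mathcal W(\mathcal F,b,n)=\max_{\xi_1,\dots,\xi_n}\sum_{i\le n}\max\Big\{\mathsf d^2_{F,F'}(\xi_i):F,F'\in\mathcal F,\ \sum_{j<i}\mathsf d^2_{F,F'}(\xi_j)\le b\Big\}.$$
Put $D=\beta+\mathcal W(\mathcal R,8\beta,T)+\mathcal W(\mathcal P,8\beta+2,TH)$.

The width is at most $(b+2)d_{\mathcal F}$, where
$$d_{\mathcal F}=\max_{\xi_1,\dots,\xi_n}\sum_i\max_{F,F'}\frac{\mathsf d^2_{F,F'}(\xi_i)}{2+\sum_{j<i}\mathsf d^2_{F,F'}(\xi_j)}$$
is the Hellinger form of the eluder dimension used by Wu et al. Hence $D\lesssim(1+d_{\mathcal R}+d_{\mathcal P})\beta$. The width is also at most $(b+2)|\mathcal F|^2$ for every $n$, because each pair contributes at most $b+2$.

The divergence enters through
$$\mathcal C_f=\sup_{z>0}\frac1{zf''(z)},\qquad \mathcal C_f(L)=\sup\Big\{\frac1{zf''(z)}:z\ge\tfrac12e^{-L},\ \ell(z)\le L\Big\}.$$

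**Theorem 3.3.** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}_f(T)\lesssim\min\big\{\eta\,\mathcal C_fD,\ \sqrt{TD}\big\}, \tag{2}$$
and, for all $L\ge0$ and $\lambda\in(0,1)$,
$$\mathrm{Regret}_f(T)\lesssim\big(1+\eta\,\mathcal C_f(L)\big)D+e^{1/(1-\lambda)}e^{-\lambda L/2}\sqrt{TD}. \tag{3}$$

**Remark 3.4.** The horizon appears only as a sequence length inside $D$. For time-homogeneous transitions on $n_0$ state-action pairs, $d_{\mathcal P}\lesssim n_0\log(2TH)$. No coverage condition is needed.

**Remark 3.5.** With $h=(f')^{-1}$, the ratio $h'/h$ in the constant of Wu et al. equals $1/(zf''(z))$. Suppose the transitions are known and deterministic, as in a single turn. Then identity (4) below gives $|\ell(Z)|\le1$, so the proof of (2) uses only $z\in[h(-\eta)/2,h(\eta)]$. The resulting constant is finite, uniformly in $\pi_0$, whenever $\eta<f'(\infty)$.

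**Proof sketch.** The planned policy is exactly optimal, under the true transitions, for an inflated trajectory reward $r^*+\Delta_t$ with $\Delta_t\ge0$. Its loss is therefore quadratic in $\Delta_t$. The variance bound and the hand-over rule give $\sum_t\mathbb E\Delta_t^2\lesssim D$. The exponential bound limits how often $Z$ reaches the region where $f$ is flat. The full proof is in Appendix C. ∎

## 4 Minimax Regret for Generic and Specific $f$

Fix $f$, $\eta$ and an integer $N\ge2$. A *problem* consists of a horizon, state and action sets, $\rho$, $\pi_0$, and classes with $|\mathcal R|,|\mathcal P|\le N$. Let $\mathfrak R(T)$ be the infimum of all $R$ with the following property: for every problem, some algorithm has regret at most $R$ with probability at least $0.9$ under each $(r^*,P^*)\in\mathcal R\times\mathcal P$.

**Definition 4.1.** The function $f$ is *regular* if $1/(zf''(z))=O(z^{-\epsilon})$ as $z\to0$ for every $\epsilon>0$, and the following limit exists in $[0,\infty]$:
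$$\kappa=\lim_{z\to\infty}\frac{\log_+\big(1/(zf''(z))\big)}{f'(z)}.$$

The quantity $1/(zf'')$ is the derivative of $\log z$ with respect to $f'(z)$. Integrating gives $\kappa=\lim\log\log z/f'(z)$. By l'Hôpital's rule, $\kappa=\lim z\log\log z/f(z)$.

**Theorem 4.2.** For every $\eta>0$, the following hold, and Algorithm 1 attains all the upper bounds.

1. For a constant $K_N$ depending only on $N$,
$$\tfrac1{32}\,\eta\,\mathcal C_f\le\sup_T\mathfrak R(T)\le K_N\,\eta\,\mathcal C_f.$$
Thus $\mathfrak R$ is bounded if and only if $f-c\,z\log z$ is convex for some $c>0$.
2. If $f'(\infty)<\infty$, then $\mathfrak R(T)=\Theta(\sqrt T)$, with constants depending on $f,\eta,N$. Otherwise $\mathfrak R(T)=o(\sqrt T)$.
3. If $f$ is regular, then
$$\lim_{T\to\infty}\frac{\log\mathfrak R(T)}{\log T}=\frac{\eta\kappa}{1+2\eta\kappa},$$
where the right side is $1/2$ if $\kappa=\infty$.

The lower bounds use one prompt, two actions, a uniform reference policy, known transitions and two candidate rewards. For forward KL and Jensen–Shannon, horizon $O(\log T)$ suffices.

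In the table, the log-log divergence has $f'(z)=\log z$ for $z\le1$ and $f'(z)=\log(1+\log z)$ for $z\ge1$.

| Divergence | $zf''(z)$ | Single turn (Remark 3.5) | Many turns, as $T\to\infty$ |
|---|---|---|---|
| Reverse KL | $1$ | bounded | $\Theta(\eta)$ |
| $\chi^2$-mixed KL | $1+2z$ | bounded | $\Theta(\eta)$ |
| Jeffreys, $(z-1)\log z$ | $1+1/z$ | bounded | $\Theta(\eta)$ |
| Log-log | $1/(1+\log_+z)$ | bounded | $T^{\eta/(1+2\eta)+o(1)}$ |
| Forward KL | $1/z$ | bounded if $\eta<1$ | $\Theta(\sqrt T)$ for all $\eta$ |
| Jensen–Shannon | $1/(1+z)$ | bounded if $\eta<\log2$ | $\Theta(\sqrt T)$ for all $\eta$ |

**Proof sketch.** Consider a task that the model may retry, with a small chance of success each time. The optimal policy retries more often than $\pi_0$, so each failure raises its likelihood ratio. When $\kappa>0$, it reaches $\ell(z)=L$ with probability about $e^{-L}$. At that level the regularizer is negligible against reward gaps above $e^{-\eta\kappa L}$. We place a two-armed bandit with that gap there. It costs regret about $e^{\eta\kappa L}$, provided the $Te^{-L}$ visits number at least $e^{2\eta\kappa L}$. The largest such $L$ gives the exponent, and (3) matches it. The full proof is in Appendix D. ∎

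## 5 Related Works

**Regularized RLHF and RL.** Wu et al. (2026) is the closest work. We keep their device of comparing against the previous policy. Q. Zhao et al. (2025, 2026) obtain offline single-turn rates for strongly convex $f$ and for forward KL.

For reverse KL, Xiong et al. (2024) study multi-turn preference learning with $\sqrt T$ regret. Their optimality identity is the KL case of (4) with exact planning. H. Zhao et al. (2025) showed that optimism makes the loss quadratic. They obtain logarithmic regret in MDPs, with a factor $H^2$, under model-free assumptions that are not comparable with ours. Hong et al. (2026) allow misspecification. Liu (2026a,b) studies the sample complexity of KL-regularized RL, using a moment bound over whole paths in the offline case. Per-turn regularizers (Geist et al., 2019) define a different objective. We know of no earlier regret bound for general trajectory-level $f$-divergences with stochastic transitions.

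**Techniques.** Likelihood confidence sets, a variance–Hellinger inequality and a horizon-free eluder argument appear in Z. Wang et al. (2024) for unregularized RL. Maximizing over transitions follows Jaksch et al. (2010). Hand-over adapts the optimistic absorbing state of Brafman and Tennenholtz (2002) and its randomized form in Moulin et al. (2025).

Likelihood ratios serve as state variables in risk-sensitive control (Chow et al., 2015). The Markov statement in Proposition 2.2 parallels Kupper and Schachermayer (2009). The process behind Theorem 2.3 is a bi-martingale (Aumann and Hart, 1986), and the use of biconvex functions goes back to Burkholder (1981). The exponential bound is akin to the sharp John–Nirenberg inequality (Slavin and Vasyunin, 2011). Lemma C.2 uses the classical proof of Fefferman's inequality (Garsia, 1973).

## 6 Conclusion

In a single turn, regret depends on the curvature of $f$ in a window set by $\eta$. With many turns and a random environment, every likelihood ratio is reachable, and the growth of $f$ sets the rate. Divergences that contain a reverse-KL component keep a guarantee of the single-turn form. Forward KL and Jensen–Shannon fall back to the unregularized rate in the worst case.

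## A Limitations and Future Directions

The lower bounds fix the class size, so we do not claim that the dependence on $D$ is optimal. They take the worst case over horizons, and their constants in parts 2 and 3 can be very small when $\eta$ is small. The planner is solved exactly, and we do not analyze its running time. Multi-turn versions of derivative-based sampling are not treated.

## B Properties of the Planner

**Lemma B.1.** System (1) has a unique solution, and $u,v\in[0,1]$. The map $z\mapsto v(s,z)-\ell(z)$ is continuous and strictly decreasing.

*Proof.* We use backward induction. The claims about $v$ hold at final states. Given them on the next layer, each $\phi_a(z)=u(s,a,z)-\ell(z)$ is continuous, strictly decreasing, and tends to $+\infty$ as $z\to0$.

On $(\max_a\phi_a(\infty),\infty)$, the map $y\mapsto\sum_a\pi_0(a|s)\phi_a^{-1}(y)$ decreases continuously and strictly from $\infty$ to $0$. System (1) says exactly that $v(s,\cdot)-\ell$ is its inverse. Some $z_a$ is at least $z$, which gives $v\le1$. Some $z_a$ is at most $z$, which gives $v\ge0$. ∎

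For the rest of this appendix, assume each $\mathcal Q(s,a)$ contains the true transition law. The reward $g$ may depend on the prompt. Let $\pi$ be the planned policy, and let $\mathcal G_k$ be generated by $s_1,a_1,\dots,s_k,a_k$. Along any trajectory define
$$v_k=v(s_k,z_k),\qquad u_k=u(s_k,a_k,z_{k+1}),$$
$$e_k=u_k-\mathbb E[v_{k+1}|\mathcal G_k]\ge0,\qquad \nu_k=\mathrm{Var}(v_{k+1}|\mathcal G_k).$$
By (1), $\ell(z_{k+1})-\ell(z_k)=u_k-v_k$. Summing over $k$ gives
$$g(s_{H+1})-\ell(Z)=v_1+M-\sum_ke_k,\qquad M=\sum_k\big(v_{k+1}-\mathbb E[v_{k+1}|\mathcal G_k]\big). \tag{4}$$
The conditional expectations involve only the transition law. Hence $M$ has mean zero under every policy.

**Lemma B.2 (Value decomposition).** Suppose $g-r^*+\zeta(x)\ge0$ on final states for some function $\zeta$. Put
$$\Delta=\sum_ke_k+(g-r^*)(s_{H+1})+\zeta(x),\qquad c_f(z)=\max_{z/2\le w\le z}\frac1{wf''(w)}.$$
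Then every policy $\pi'$, with likelihood ratio $Z'$, satisfies
$$J_f(\pi')-J_f(\pi)=\mathbb E_{\pi_0}\big[(Z-Z')\Delta-\eta^{-1}B_f(Z',Z)\big]\le\mathbb E_\pi\min\{\Delta,\ \eta c_f(Z)\Delta^2\}.$$

*Proof.* The difference equals $\mathbb E_{\pi_0}[(Z'-Z)(r^*-\ell(Z))-\eta^{-1}B_f(Z',Z)]$. By (4), $r^*-\ell(Z)=v_1+\zeta+M-\Delta$. The first three terms have the same mean under $\pi$ and $\pi'$, which proves the equality.

For $w\ge z$, the expression $(z-w)\Delta-\eta^{-1}B_f(w,z)$ is nonpositive. For $w<z$ it is at most $z\Delta$, and
$$B_f(w,z)\ge\int_{(w+z)/2}^z(y-w)f''(y)\,dy\ge\frac{3(z-w)^2}{8z\,c_f(z)}.$$
Maximizing the resulting quadratic in $z-w$ bounds the expression by $\eta c_f(z)z\Delta^2$. The factor $z$ converts $\mathbb E_{\pi_0}$ into $\mathbb E_\pi$. ∎

With exact inputs, $\Delta=0$. The planned policy is then optimal, and
$$\mathrm{SubOpt}(\pi')=\eta^{-1}\mathbb E_{\pi_0}B_f(Z',Z^{\pi^*}). \tag{5}$$
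Strict convexity gives uniqueness. This proves Proposition 2.2 apart from the Markov statement, which is proved at the end of Appendix D.

**Lemma B.3.** Under $\pi$, for all $k$ and $\lambda\in(0,1)$,
$$\mathbb E\Big[\sum_{j\ge k}\nu_j\Big|\mathcal G_k\Big]\le1+2\,\mathbb E\Big[\sum_{j\ge k}e_j\Big|\mathcal G_k\Big], \tag{6}$$
$$\mathbb E\exp\Big(\lambda\ell(Z)-\frac{\sum_je_j}{1-\lambda}\Big)\le\frac1{1-\lambda}. \tag{7}$$

Theorem 2.3 is the case $e_j=0$.

*Proof.* Put $m_k=\ell(z_k)-v_k$, which also equals $\ell(z_{k+1})-u_k$. Turn $k$ consists of two moves,
$$(z_k,m_k)\to(z_{k+1},m_k)\to(z_{k+1},m_{k+1}).$$
All three points lie in the band $\ell(z)-1\le m\le\ell(z)$. In the first move, $1/z_{k+1}$ has conditional mean $\sum_a\pi_0(a|s_k)(z_a/z_k)/z_a=1/z_k$. In the second, $m_{k+1}-m_k$ has conditional mean $e_k$ and variance $\nu_k$.

*The potential.* Let $Y(b)=1/\ell^{-1}(b)$ for $b<\ell(\infty)$, and $Y(b)=0$ otherwise. For $b<\ell(\infty)$ define
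$$\theta_b(z)=\frac{1/z-Y(b+1)}{Y(b)-Y(b+1)},\qquad \psi_b(z,m)=(\theta_b)_+(m-b)_++(1-\theta_b)_+(b-m)_+.$$
For a convex $C^2$ function $\varphi$, put
$$\Psi(z,m)=\int_{-\infty}^{\ell(\infty)}\varphi''(b)\,\psi_b(z,m)\,db.$$
Each $\psi_b$ is convex in $1/z$. By Jensen's inequality, the first move does not decrease $\Psi$ in conditional mean.

Now let $(z,m)$ lie in the band.

- If $b<\ell(z)-1$, then $\theta_b\le0$ and $b<m$, so $\psi_b=0$.
- If $b>\ell(z)$, then $\theta_b\ge1$ and $b>m$, so $\psi_b=0$.
- For the remaining $b$, we have $\theta_b\in[0,1]$.

Therefore, on the band,
$$\Psi=\int_{\ell(z)-1}^m\varphi''(b)\,\theta_b\,(m-b)\,db+\int_m^{\ell(z)}\varphi''(b)(1-\theta_b)(b-m)\,db. \tag{8}$$
Differentiating twice gives $\partial_m^2\Psi=\varphi''(m)$.

*Proof of (6).* Take $\varphi(m)=m^2$. By (8), $0\le\Psi\le1$ and $|\partial_m\Psi|\le2$ on the band. Since $\Psi$ is quadratic in $m$ with leading coefficient $1$, the second move of turn $j$ raises it in conditional mean by at least $\nu_j-2e_j$. Telescoping from $(z_{k+1},m_k)$ gives (6).

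*Proof of (7).* Take $\varphi(m)=e^{\lambda m}$ and $\Phi=\varphi-\Psi$. The first move does not increase $\Phi$ in conditional mean, and $\Phi$ is affine in $m$ on the band. With $v=\ell(z)-m$, formula (8) gives
$$0\le e^{-\lambda m}\Psi\le\lambda^2\int_{v-1}^v|y|e^{\lambda y}dy\le\lambda^2\int_0^1ye^{\lambda y}dy=1-(1-\lambda)e^\lambda.$$
The last inequality replaces each $y<0$ by $v+|y|$. Since $m\le\ell(z)\le m+1$, it follows that
$$(1-\lambda)e^{\lambda\ell(z)}\le\Phi(z,m)\le e^{\lambda\ell(z)}.$$

The band has width $1$, so the slope of $\Phi$ in $m$ is at most $e^{\lambda\ell(z)}\le\Phi/(1-\lambda)$. The second move thus multiplies $\Phi$ in conditional mean by at most $1+e_k/(1-\lambda)$. Hence
$$\Phi(z_k,m_k)\exp\Big(-\sum_{j<k}\frac{e_j}{1-\lambda}\Big)$$
is a supermartingale, and its initial value is at most $1$. The lower bound on $\Phi$ at $k=H+1$ gives (7). ∎

## C Proof of Theorem 3.3

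We apply Appendix B in the flagged environment, where $r^*$ and $\pi_0$ ignore the flag. Ordinary policies keep their value there. The likelihood ratio of $\pi_t$ on visible trajectories is the conditional mean of its flagged ratio under $\pi_0$. By Jensen's inequality, hiding the coins can only lower the penalty. So Lemma B.2 bounds the true $\mathrm{SubOpt}(\pi_t)$.

**Lemma C.1 (Confidence sets).** With probability at least $1-2\delta/3$, the following holds for all $t$. The sets $\mathcal R_t$ and $\mathcal P_t$ contain the truth, and any two members of either set have total squared Hellinger distance at most $8\beta$ on its past inputs.

*Proof.* Let $F^*$ be the true kernel in one of the classes, with data $(\xi_i,o_i)$. The conditional mean of $\sqrt{(F/F^*)(o_i|\xi_i)}$ is $1-\mathsf d^2_{F,F^*}(\xi_i)/2$. Therefore
$$\exp\Big(\frac12\sum_{i\le n}\Big[\log\frac{F}{F^*}(o_i|\xi_i)+\mathsf d^2_{F,F^*}(\xi_i)\Big]\Big)$$
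is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/3$ the sum is at most $\beta$ for all $F$ and $n$. Then $F^*$ is always retained, and each retained $F$ has $\sum_i\mathsf d^2_{F,F^*}(\xi_i)\le2\beta$. The triangle inequality gives $8\beta$. ∎

We work on this event. Fix a round $t$ and a prompt $x$, and take expectations over a fresh rollout of $\pi_t$. Let $p_k=p_t(s_k,a_k)$ if $s_k$ is unflagged, and $p_k=0$ otherwise. Put $S=\sum_kp_k$. Then $\varepsilon_t(x)=\mathbb ES$ is the probability of hand-over. The flag is raised at most once, so
$$\mathbb E\Big[\sum_{j\ge k}p_j\Big|\mathcal G_k\Big]\le1,\qquad \mathbb ES^2\le2\,\mathbb E\sum_kp_k\sum_{j\ge k}p_j\le2\,\mathbb ES. \tag{9}$$

**Lemma C.2 (Accumulated planning error).** $\mathbb E(\sum_ke_k)^2\lesssim\varepsilon_t(x)$.

*Proof.* Let $Q,Q^*$ be laws at Hellinger distance $\mathsf d$, and let $F$ take values in $[0,1]$. Write
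$$Q-Q^*=2\sqrt{Q^*}(\sqrt Q-\sqrt{Q^*})+(\sqrt Q-\sqrt{Q^*})^2.$$
Summing against $F-\mathbb E_{Q^*}F$ and applying Cauchy–Schwarz gives
$$|\mathbb E_QF-\mathbb E_{Q^*}F|\le2\mathsf d\sqrt{\mathrm{Var}_{Q^*}F}+\mathsf d^2.$$
Attaching the same independent coin to two laws leaves $\mathsf d$ unchanged, and $e_k=0$ at flagged states. Thus
$$e_k\le2\sqrt{2\nu_kp_k}+2p_k\le\nu_k/4+10p_k. \tag{10}$$
Combining (6), (9) and (10) gives $\mathbb E[\sum_{j\ge k}\nu_j|\mathcal G_k]\le42$.

Let $\omega_k\ge0$ be adapted to $\mathcal G_k$, and put $\Omega_k=(\sum_{j\le k}\omega_j^2)^{1/2}$. Then $\omega_k^2\le2\Omega_k(\Omega_k-\Omega_{k-1})$, and
$$\mathbb E\sum_k\nu_k\Omega_k=\mathbb E\sum_j(\Omega_j-\Omega_{j-1})\sum_{k\ge j}\nu_k\le42\,\mathbb E\Omega_H.$$
By Cauchy–Schwarz, $\mathbb E\sum_k\sqrt{\nu_k}\,\omega_k\le\sqrt{84}\,\mathbb E\Omega_H$.

Now take $A_k=\sum_{j\le k}\sqrt{\nu_jp_j}$ and $\omega_k=A_k\sqrt{p_k}$. Then $A_H^2\le2\sum_k\sqrt{\nu_k}\,\omega_k$ and $\Omega_H\le A_H\sqrt S$. Hence
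$$\mathbb EA_H^2\le2\sqrt{84}\,(\mathbb EA_H^2\cdot\mathbb ES)^{1/2},$$
so $\mathbb EA_H^2\le336\,\mathbb ES$. Since $\sum_ke_k\le2\sqrt2A_H+2S$, the lemma follows from (9). ∎

**Lemma C.3 (Simulated comparator).** Let $\mu_t(\cdot|x)$ be the true law of the final state of $\pi_t$. Every $F:\mathcal S_{H+1}\to[0,1]$ satisfies $\mathbb E_{\hat\mu_t}F-\mathbb E_{\mu_t}F\lesssim\sqrt{\varepsilon_t(x)}$.

*Proof.* Let $\tilde F$ equal $F$ on unflagged final states and $1$ on flagged ones. In the model of step 6, let $F_k$ and $U_k$ be the expected value of $\tilde F$ under $\pi_t$ from the history just before and just after $a_k$. Under the true law, put $e'_k=U_k-\mathbb E[F_{k+1}|\mathcal G_k]$ and $\nu'_k=\mathrm{Var}(F_{k+1}|\mathcal G_k)$. Then (10) holds for $|e_k'|$ and $\nu_k'$.

Jensen's inequality gives $\mathbb EU_k^2\ge\mathbb EF_k^2$. Also $\mathbb E[F_{k+1}^2|\mathcal G_k]\ge U_k^2+\nu'_k-2|e'_k|$. Telescoping yields $\mathbb E\sum\nu'_k\le1+2\mathbb E\sum|e'_k|$, and hence $\mathbb E\sum\nu'_k\le42$ as before. Therefore
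$$F_1-\mathbb E\tilde F=\mathbb E\sum_ke'_k\le2\sqrt{84\,\varepsilon_t(x)}+2\varepsilon_t(x).$$
Finally, $\mathbb E_{\hat\mu_t}F\le F_1$, $\mathbb E\tilde F\le\mathbb E_{\mu_t}F+\varepsilon_t(x)$, and $\varepsilon_t(x)\le1$. ∎

**Proof of Theorem 3.3.**

*Step 1: one round.* Put
$$b_t(s,s')=\max_{r\in\mathcal R_t}[r(s)-r(s')]-[r^*(s)-r^*(s')]\in[0,2],$$
and let $w_t(s,s')$ be the Hellinger diameter of $\mathcal R_t$ at $(s,s')$. Total variation is at most $\mathsf d$, and $\sigma'\ge1/6$ on $[-1,1]$. Hence $b_t\le6w_t$.

Take $\zeta(x)=\min_s\bar r_t(x,s)+\mathbb E_{\hat\mu_{t-1}}r^*$. Then
$$g_t(x,s)-r^*(s)+\zeta(x)=\mathbb E_{s'\sim\hat\mu_{t-1}}b_t(s,s')\ge0.$$
A flag raises the planner's reward by an amount in $[0,1]$. So Lemma B.2 applies, with
$$\sum_ke_k\le\Delta_t\le\sum_ke_k+\mathbf 1\{\text{hand-over}\}+\mathbb E_{s'\sim\hat\mu_{t-1}}b_t(s_t^1,s').$$

Let $\mathbb E_t$ denote expectation given earlier rounds. Put $\varepsilon_t=\mathbb E_{x\sim\rho}\varepsilon_t(x)$ and $\varepsilon_0\equiv1$, so that Lemma C.3 holds trivially for $t=0$. Apply Lemma C.2 to $\pi_t$, and Lemma C.3 to $\pi_{t-1}$ with $F=b_t(s,\cdot)/2$. The two rollouts are independent given the prompt, so
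$$\mathbb E_t\Delta_t^2\lesssim\varepsilon_t+\varepsilon_{t-1}+\mathbb E_tw_t^2(s_t^1,s_t^2).$$

*Step 2: summation.* Let $S_t$ be the value of $S$ on the first rollout of round $t$. Since $\min(S,1)\ge S-S^2/4$, (9) gives $\varepsilon_t\le2\mathbb E_t\min(S_t,1)$.

Consider the turns $k$ of this rollout with $p_k>0$ and $\sum_{j<k}p_j\le1$. Their values $p_k$ sum to at least $\min(S_t,1)$. At such a turn, the pair of models attaining $2p_k$ has total squared distance at most $8\beta+2$ on all earlier first-rollout inputs, including those of the current round. Consequently
$$\sum_t\min(S_t,1)\le\mathcal W(\mathcal P,8\beta+2,TH).$$
Lemma C.1 also gives $\sum_tw_t^2(s_t^1,s_t^2)\le\mathcal W(\mathcal R,8\beta,T)$.

The variables $X_t=(\min(S_t,1)+w_t^2(s_t^1,s_t^2))/3$ lie in $[0,1]$, so $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. By Markov's inequality, $\sum\mathbb E_tX_t\le2\sum X_t+2\log(3/\delta)$ with probability at least $1-\delta/3$.

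The policy $\pi_0$ is the planner's output for $g\equiv1$, with $\Delta_0=1-r^*\le1$. Thus, with probability at least $1-\delta$,
$$\sum_{t=0}^T\mathbb E_t\Delta_t^2\lesssim D,\qquad \mathrm{Regret}_f(T)\le2\sum_{t=0}^T\mathbb E_t\min\{\Delta_t,\eta c_f(Z)\Delta_t^2\}.$$
The second argument of the minimum gives $\eta\mathcal C_fD$. The first gives $\sqrt{TD}$ by Cauchy–Schwarz. This proves (2).

*Step 3: localization.* Let $E_t$ be the event that $\Delta_t\le1$ and that $Z<e^{-L}$ or $\ell(Z)>L$. Outside $E_t$, the minimum is at most $(1+\eta\mathcal C_f(L))\Delta_t^2$.

Under $\pi_t$, the event $Z<e^{-L}$ has probability $\mathbb E_{\pi_0}[Z;Z<e^{-L}]\le e^{-L}$. Together with (7) and $\sum e_k\le\Delta_t$, this gives
$$\mathbb P_t(E_t)\le e^{-L}+\frac{e^{1/(1-\lambda)}}{1-\lambda}e^{-\lambda L}\le2e^{2/(1-\lambda)}e^{-\lambda L}.$$
Applying Cauchy–Schwarz to $\sum_t\mathbb E_t[\Delta_t;E_t]$ proves (3). ∎

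## D Proof of Theorem 4.2

### D.1 Chains

Use one prompt, two actions and the uniform reference policy. An *exit* is a deterministic path to a final state, along which actions have no effect. Fix $v_0\in(0,1/2]$ and positive numbers $z_1=1,z_2,\dots,z_n$ with $z_k':=2z_k-z_{k+1}>0$.

The *chain* has horizon $n$ and states $s^{(1)},\dots,s^{(n)}$, and it starts at $s^{(1)}$. At $s^{(k)}$ with $k<n$, the actions are as follows.

- *Quit* leads to an exit with reward $v_0+\ell(z'_k)-\ell(z_k)$.
- *Continue* leads with probability $\alpha_k<1$ to an exit with reward $r_k$, and otherwise to $s^{(k+1)}$. We require $\alpha_k(r_k-v_0)=\ell(z_{k+1})-\ell(z_k)$.

At $s^{(n)}$ the two actions lead to distinct final states, both with reward $v_0$. The chain is *valid* if all rewards lie in $[0,1]$.

By backward induction, the ratios $(z'_k,z_{k+1})$ and the value $v_0$ solve (1) at $(s^{(k)},z_k)$. So the optimal policy reaches $s^{(n)}$ with ratio $z:=z_n$. Let $q(\pi)$ be the probability of reaching $s^{(n)}$. Then
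$$q(\pi)\le\prod_{k<n}(1-\alpha_k),\qquad q^*:=q(\pi^*)=\prod_{k<n}(1-\alpha_k)\frac{z_{k+1}}{2z_k}. \tag{11}$$

For $0<\gamma\le v_0$, define rewards $r_+$ and $r_-$ by changing the last two rewards to $(v_0\pm\gamma,v_0\mp\gamma)$. Let $G(\pi)$ be the average of the suboptimality gaps of $\pi$ under $r_+$ and $r_-$. Suppose that $\tau\in(0,1/2]$ and
$$\gamma\ge\ell(z(1+\tau))-\ell(z(1-\tau)). \tag{12}$$

Under either reward, modify $\pi^*$ to play the better last action with probability $(1+\tau)/2$. This gains $q^*\tau\gamma$ in reward. The reference policy reaches $s^{(n)}$ with probability $q^*/z$, so the penalty grows by
$$\frac{q^*}{2\eta z}\big[f(z(1+\tau))+f(z(1-\tau))-2f(z)\big]\le\frac{q^*\tau\gamma}2,$$
where we used convexity and (12). Both optimal values therefore exceed the unperturbed one by at least $q^*\tau\gamma/2$.

The average of the two objectives is the unperturbed objective. Applying (5) to it, and Jensen's inequality on the event of reaching $s^{(n)}$, gives
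$$G(\pi)\ge\frac{q^*\tau\gamma}2+\frac{q^*}{\eta z}B_f\Big(\frac{z\,q(\pi)}{q^*},z\Big). \tag{13}$$

**Lemma D.1 (Testing).** If $G(\pi)\ge\max\{A_1,A_2\,q(\pi)\}$ for all $\pi$, where $A_1,A_2>0$, then
$$\mathfrak R(T)\ge R:=\min\{A_1T,\ A_2/(4\gamma^2)\}.$$

*Proof.* Take $\mathcal R=\{r_+,r_-\}$ with known transitions, and fix an algorithm. Let $t^*\le T$ be the first round at which the sum of $G$ over all chosen policies reaches $R$. The policies up to round $t^*$ are determined by the learner's random seed and the feedback before that round.

The two label laws differ only when a rollout reaches $s^{(n)}$. Their logits then differ by at most $4\gamma$, so their KL divergence is at most $(4\gamma)^2/8=2\gamma^2$. Before round $t^*$, the values $q(\pi)$ sum to at most $R/A_2$. By the chain rule, the two laws of the stopped data have KL divergence at most $2\gamma^2R/A_2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

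For every realization of these data, the regret through round $t^*$ is at least $R$ when evaluated with $r_+$ or with $r_-$. So under one of the two rewards, the regret is at least $R$ with probability at least $1/4$. ∎

### D.2 Proof of Part 1

For $\delta=0.1$ we have $D\lesssim N^2\log N$, whatever $T$ and $H$ are. The upper bound follows from (2).

For the lower bound, fix any $z>0$. Take $v_0=\alpha_k=1/2$, and space the $z_k$ equally between $1$ and $z$. By uniform continuity of $\ell$ on compact sets, this chain is valid for large $n$.

Choose $\gamma$ to give equality in (12), so that $\gamma\sim2\tau zf''(z)/\eta$ as $\tau\to0$. For small $\tau$ we have $\gamma\le v_0$ and $\ell(z(1+\tau))-\ell(z)\ge\tau\gamma$. For $w\ge2z$ it follows that
$$\eta^{-1}B_f(w,z)=\int_z^w(\ell(y)-\ell(z))\,dy\ge\frac w4\tau\gamma.$$

Use the first term of (13) when $q(\pi)\le2q^*$, and the second term otherwise. In both cases $G(\pi)\ge q(\pi)\tau\gamma/4$. Lemma D.1 with $A_1=q^*\tau\gamma/2$ and $A_2=\tau\gamma/4$ yields $\mathfrak R(T)\ge\tau/(16\gamma)$ for all large $T$. Letting $\tau\to0$ and taking the supremum over $z$ proves the claim. ∎

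### D.3 Proof of Parts 2 and 3

**Upper bounds.** Bound (2) gives $\mathfrak R(T)=O(\sqrt T)$ for every $f$. If $f'(\infty)=\infty$, each $\mathcal C_f(L)$ is finite. Dividing (3) by $\sqrt T$ and letting first $T$ and then $L$ tend to infinity gives $\mathfrak R(T)=o(\sqrt T)$.

If $f$ is regular with $\kappa<\infty$, then $\mathcal C_f(L)=O(e^{(\eta\kappa+\epsilon)L})$ for every $\epsilon\in(0,1/2)$. Take $L=\log T/(1+2\eta\kappa)$ and $\lambda=1-2\epsilon$. Both terms of (3) are then $O(T^{(\eta\kappa+\epsilon)/(1+2\eta\kappa)})$.

**Lower bounds.** We first construct chains that attain the tail rate of Theorem 2.3.

**Lemma D.2.** Suppose $\ell(2z)-\ell(z)\to0$ as $z\to\infty$, and let $\epsilon>0$. There are $v_0,c>0$ and an increasing sequence $(z_k)$ with $\ell(z_{k+1})-\ell(z_k)\le1$ for all $k$ and $z_{k+1}\ge\frac32z_k$ for large $k$, such that for all large $n$ a valid chain on $z_1,\dots,z_n$ satisfies
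$$\max_\pi q(\pi)\le e^{-\ell(z_n)},\qquad q^*\ge c\,e^{-(1+\epsilon)\ell(z_n)}.$$

*Proof.* Choose $v_0\le1/2$ with $(1-v_0)^{-2}+6v_0\le1+\epsilon$. Choose $\bar z>1$ so that all $z\ge\bar z$ satisfy
$$\ell(2z)-\ell(z)\le v_0/2,\qquad \ell(z)-\ell(v_0^2z)\le v_0/2.$$
Set $r_k=1$ and $\alpha_k=(\ell(z_{k+1})-\ell(z_k))/(1-v_0)$ throughout.

In a first phase, go from $1$ to $\bar z$ in equal steps, small enough that the chain is valid and $\alpha_k\le v_0$. In the second phase, define $z'_k$ by $\ell(z'_k)=\ell(z_k)-v_0$ and put $z_{k+1}=2z_k-z'_k$. The reward for quitting is then $0$. Also $z'_k\le v_0^2z_k$, so $z_{k+1}\ge\frac32z_k$. Again $\alpha_k\le v_0$.

We have $\sum_{k<n}\alpha_k=\ell(z_n)/(1-v_0)$, and $e^{-\alpha/(1-v_0)}\le1-\alpha\le e^{-\alpha}$ for $0\le\alpha\le v_0$. Hence
$$e^{-\ell(z_n)/(1-v_0)^2}\le\prod_{k<n}(1-\alpha_k)\le e^{-\ell(z_n)}.$$

It remains to bound the factors $z_{k+1}/(2z_k)$ in (11). The first phase contributes a positive constant. In the second phase, each factor is $1-z'_k/(2z_k)\ge e^{-z'_k/z_k}$.

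Group the second-phase indices by the value of $\lfloor2\ell(z_k)/v_0\rfloor$. If $i$ is the first index of a group, every $k$ in that group has
$$\ell(z'_k)\le\ell(z_i)-v_0/2\le\ell(v_0^2z_i).$$
By geometric growth, $\sum z'_k/z_k\le3v_0^2$ over the group. There are at most $2\ell(z_n)/v_0+1$ groups, so the total is at most $6v_0\ell(z_n)+1$. Substituting into (11) proves the lemma. ∎

Let $\bar q$ be any upper bound on $\max_\pi q(\pi)$. Take $\tau=1/2$ and $\gamma=1/(2\sqrt{\bar qT})$. By (13), Lemma D.1 applies with $A_1=q^*\gamma/4$ and $A_2=A_1/\bar q$. Thus
$$\mathfrak R(T)\ge\frac{q^*}8\sqrt{T/\bar q}\qquad\text{whenever}\qquad \ell(3z_n/2)-\ell(z_n/2)\le\gamma\le v_0. \tag{14}$$

*Case $f'(\infty)<\infty$.* Lemma D.2 applies, and $q^*$ is bounded below uniformly in $n$. Take $\bar q=1$ and choose $n$ so that $\ell(\infty)-\ell(z_n/2)\le1/(2\sqrt T)$. For large $T$, (14) gives $\mathfrak R(T)=\Omega(\sqrt T)$. For forward KL and Jensen–Shannon, $\ell(\infty)-\ell(z)=O(1/z)$, so $n=O(\log T)$ suffices. This completes part 2.

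A regular $f$ in this case has $\kappa=\infty$. Otherwise $zf''(z)$ would be bounded away from zero for large $z$, forcing $f'(\infty)=\infty$. So part 3 also holds here.

*Case $f'(\infty)=\infty$ and $\kappa>0$.* Fix $0<\kappa'<\kappa''<\kappa$. For large $z$ we have $zf''(z)\le e^{-\eta\kappa''\ell(z)}$. Integrating gives $\ell(2z)-\ell(z)\to0$ and
$$\ell(3z/2)-\ell(z/2)=o\big(e^{-\eta\kappa'\ell(z)}\big).$$
Put $L=\log T/(1+2\eta\kappa')$. In Lemma D.2, choose $n$ with $L\le\ell(z_n)\le L+1$, and take $\bar q=e^{-L}$. Then $\gamma=\frac12e^{-\eta\kappa'L}$, so the condition in (14) holds for large $T$. For a constant $c'>0$ independent of $T$,
$$\mathfrak R(T)\ge c'e^{-(1+\epsilon)L}\sqrt{Te^L}=c'\,T^{(\eta\kappa'-\epsilon)/(1+2\eta\kappa')}.$$
Letting $\epsilon\to0$ and $\kappa'\uparrow\kappa$ gives the claimed exponent.

*Case $\kappa=0$.* The proof of part 1 bounds $\mathfrak R(T)$ away from zero for large $T$, so the exponent is at least $0$. ∎

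### D.4 The Markov Statement in Proposition 2.2

If $zf''(z)$ is constant, then $\ell$ is a multiple of $\log z$. By induction in (1), neither $v$ nor $z_a/z$ depends on $z$, so $\pi^*$ is Markov.

Conversely, take the chain of Section D.2 for a given $z$. For small $\tau$, change its last two rewards to $\frac12+\ell(z(1\pm\tau))-\ell(z)$. Then $v(s^{(n)},z)$ is still $1/2$. The optimal policy therefore arrives with ratio $z$ and plays the two actions with probabilities $(1\pm\tau)/2$.

Add a second prompt from which a path leads to $s^{(n)}$ regardless of the actions. Along this path the optimal policy arrives with ratio $1$. If it is Markov, it uses the same probabilities in both cases, and (1) gives
$$\ell(1+\tau)-\ell(1-\tau)=\ell(z(1+\tau))-\ell(z(1-\tau)).$$
Dividing by $\tau$ and letting $\tau\to0$ yields $zf''(z)=f''(1)$. ∎
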